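# A Derivative-Based Measure Equivalent to the Total Sobol' Index for Convex Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative-based global sensitivity measures (DGSM) give cheap bounds on the total Sobol' index $S_i^{tot}$, but the known lower and upper bounds can be arbitrarily far apart. We introduce an explicit DGSM $\lambda_i$ such that $\lambda_i/D\le S_i^{tot}\le\kappa\lambda_i/D$ whenever the model is convex or concave in the input $x_i$. Here $D$ is the output variance and $\kappa$ is an absolute constant with $4.5\le\kappa<4.6$. The bounds hold in every dimension, with arbitrary interactions, for all log-concave and many heavy-tailed input distributions. The constant is optimal: for a uniform input, no combination of weighted first and second moments of the derivative guarantees a smaller factor. For the g-function the lower bound is exact.

**Keywords:** Global sensitivity analysis; Derivative-based measures; Sobol' indices; Reverse Poincaré inequality; Convex functions

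## 1 Introduction

The total Sobol' index $S_i^{tot}$ is the share of the output variance that involves the input $x_i$. DGSM are averages of the derivative $\partial f/\partial x_i$ or of its square, and an adjoint code supplies them for all inputs at once. It is therefore useful to know how closely they determine $S_i^{tot}$.

Sobol' and Kucherenko [1] bounded $S_i^{tot}$ from above using $\nu_i=\mathbb E(\partial f/\partial x_i)^2$. For uniform inputs, Kucherenko and Song [2] compared this bound (UB1) with a bound having the weight $x_i(1-x_i)/2$ (UB2), and introduced two lower bounds (LB1 and LB2). They concluded from test cases that such bounds usually locate $S_i^{tot}$ well. Upper bounds have since been developed for general distributions [3, 4] and general weights [5, 6]. Lower bounds have been improved by projecting the model on finitely many orthogonal functions [6, 7].

These results do not control the ratio of the two bounds. A fixed finite projection can miss a model $a(\mathbf z)x_i$ altogether, and UB1 and UB2 can exceed $S_i^{tot}$ by any factor. Some assumption on the model is needed, because a steep ramp has bounded variance and an arbitrarily large mean squared derivative.

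The two analytic test cases of [2], the linear model and the g-function, are both convex in the input under study. We ask whether this property alone lets DGSM determine $S_i^{tot}$ up to a constant factor, and what the best factor is. We construct a measure $\lambda_i$ for which

$$\frac{\lambda_i}{D}\le S_i^{tot}\le\kappa\,\frac{\lambda_i}{D},\qquad 4.5\le\kappa<4.6,\tag{1}$$

and show that $\kappa$ is optimal. The lower bound needs no shape condition on the input density $\rho$. The upper bound holds whenever $\rho^{-2/3}$ is convex, and the uniform density is the worst case.

The closest earlier work is that of Bobkov and Houdré [8] on converse Poincaré inequalities. For the double exponential law they proved $\mathbb Eu'^2\le\operatorname{Var}u\le4\,\mathbb Eu'^2$ for convex $u$. A lower bound with constant weight fails for the uniform and normal laws, as the functions $(x-s)_+$ show; a substitute for the normal law is given in [9]. Lower variance bounds using second derivatives follow from the expansions treated in [10]. To our knowledge, the weight constructed here and the sharp comparison (1) are new.

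Section 2 fixes notation and proves two variance inequalities. Section 3 treats uniform inputs and proves optimality. Section 4 extends the bounds to other distributions. Section 5 gives test cases, and Section 6 concludes.

## 2 Sobol' indices and variance inequalities

Let $x_1,\dots,x_d$ be independent, and let $f$ be square integrable with variance $D>0$. Fix $i$ and write $\mathbf z$ for the other inputs. We assume that the sections $f(\cdot,\mathbf z)$ are locally absolutely continuous. The total index is

$$S_i^{tot}=D_i^{tot}/D,\qquad D_i^{tot}=\mathbb E_{\mathbf z}\operatorname{Var}f(\cdot,\mathbf z).\tag{2}$$

**Condition (C).** For almost every $\mathbf z$, the section $f(\cdot,\mathbf z)$ is convex or concave. Which of the two holds may depend on $\mathbf z$.

Throughout, $X=x_i$ has finite variance and a density $\rho$ that is continuous and positive on an open interval $I$ and zero outside it. Let $F$ be its distribution function, and put $\bar F=1-F$ and

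$$M_-(x)=\mathbb E(x-X)_+,\quad M_+(x)=\mathbb E(X-x)_+,\quad T=FM_++\bar FM_-,\quad\Pi=M_-M_+.$$

Then $M_-'=F$ and $M_+'=-\bar F$. Since the variance is finite, $\Pi\to0$ at both ends of $I$. The ratio $T/\rho$ is the Stein kernel, which is the weight used in UB2 and in [5].

Define

$$V(g,\tilde g)=\iint F(x\wedge s)\,\bar F(x\vee s)\,g(x)\tilde g(s)\,dx\,ds,\qquad V(g)=V(g,g).$$

Note that $V(g,1)=\int Tg$. By Hoeffding's covariance identity, $\operatorname{Var}u\le V(|u'|)$, and $\operatorname{Var}u=V(u')$ if $u$ is monotone or $V(|u'|)<\infty$. A square integrable convex function $u$ has square integrable increasing and decreasing parts. Hence $V(|u'|)<\infty$ and, as the kernel is nonnegative,

$$\operatorname{Var}u\le V\big((u')_+\big)+V\big((u')_-\big).\tag{3}$$

**Lemma 1.** *Let $B>0$. Let $P:I\to(0,1)$ be absolutely continuous, with limits $0$ and $1$ at the left and right ends of $I$. Suppose that*

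$$BP(1-P)=\Pi,\qquad B|P'|\le T,\tag{4}$$

*and put $W=T-BP'$. Then every square integrable convex function $u$ satisfies*

$$\operatorname{Var}u\ge\int Wu'^2+B\Big(\int P'u'\Big)^2.\tag{5}$$

*Equality holds if $u$ is piecewise linear with at most one kink.*

*Proof.* By (4), $M_-/P=B(1-P)/M_+$. Averaging the logarithmic derivatives of the two sides gives

$$\Big(\log\frac{M_-}{P}\Big)'=\frac12\Big(\frac T\Pi-\frac{P'}{P(1-P)}\Big)=\frac W{2\Pi}\ge0.$$

The difference between the two sides of (5) is $\Gamma(u',u')$, where

$$\Gamma(g,\tilde g)=V(g,\tilde g)-\int Tg\tilde g+B\Big(\int P'g\tilde g-\int P'g\int P'\tilde g\Big).$$

This symmetric form vanishes when either argument is constant. For $s\le t$ we may therefore replace $\mathbf 1_{>s}$ by $-\mathbf 1_{\le s}$, which gives

$$\Gamma(\mathbf 1_{>s},\mathbf 1_{>t})=BP(s)(1-P(t))-M_-(s)M_+(t)=P(s)M_+(t)\Big[\frac{M_-(t)}{P(t)}-\frac{M_-(s)}{P(s)}\Big].$$

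This is nonnegative, and it is zero for $s=t$. A bounded nondecreasing function is a constant plus a positive mixture of the functions $\mathbf 1_{>s}$. This proves (5) for bounded $u'$, and the equality statement.

In general, truncate $u'$ at $\pm n$. Since $V(|u'|)$ and $\int T|u'|$ are finite, dominated and monotone convergence apply. ∎

In particular, for every $s\in I$, the centred function $v_s$ with $v_s'=\mathbf 1_{>s}-(1-P(s))$ satisfies

$$\operatorname{Var}v_s=\int Wv_s'^2.\tag{6}$$

The next lemma is a form of the classical Riccati method for Hardy inequalities. Related test function bounds appear in [6, 11].

**Lemma 2.** *Let $\eta:I\to(0,1)$ be $C^1$, with $\mathcal R\eta:=\eta'+\eta(1-\eta)\rho/(F\bar F)>0$. Then for all $g\ge0$,*

$$V(g)\le\int\frac{F\bar F}{\mathcal R\eta}\,g^2.$$

*Proof.* By monotone convergence we may take $g$ bounded with compact support. Put $J(x)=\int^xFg$ and $\Theta=\bar F(1-\eta)/(F\eta)$. Then $V(g)=2\int\bar FgJ$ and $\Theta'=-\bar F\,\mathcal R\eta/(F\eta^2)$. Maximizing over the value of $J$ gives

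$$2\bar FgJ+(\Theta J^2)'=\frac{2\bar F}{\eta}gJ+\Theta'J^2\le\frac{F\bar F}{\mathcal R\eta}g^2.$$

Integrate over a compact interval containing the support of $g$. The function $\Theta J^2$ is zero at its left end and nonnegative at its right end. ∎

## 3 DGSM for uniformly distributed variables

Let $x_i$ be uniform on $(0,1)$. Put

$$p(x)=x(1-x),\qquad R=\sqrt{1+4p},\qquad\omega=1-\frac1R,\qquad U=\frac{R(R+1)}2.$$

Our weight is that of UB2 multiplied by $\omega$:

$$W_0(x)=\frac{x(1-x)}2\left(1-\frac1{\sqrt{1+4x(1-x)}}\right)=\frac{p^2}{U}.\tag{7}$$

The functions $\omega$ and $U$ decrease strictly on $[1/2,1]$, and $\omega<0.293$. From $U-1=2p(R+2)/(R+1)$ we get

$$1+2\sqrt2\,p\le U\le1+3p.\tag{8}$$

We define two measures:

$$\lambda_i=\mathbb E\Big[W_0(x_i)\Big(\frac{\partial f}{\partial x_i}\Big)^2\Big],\qquad\xi_i=\mathbb E\Big[\frac{8p(x_i)}{R(x_i)}\frac{\partial f}{\partial x_i}\Big].$$

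### 3.1 Lower bound on $S_i^{tot}$

**Theorem 1.** *Under condition (C),*

$$\frac{\lambda_i+\xi_i^2/16}{D}\le S_i^{tot}.\tag{9}$$

*Proof.* Here $T=p/2$ and $\Pi=p^2/4$. Take $B=1/16$ and

$$P(x)=\tfrac12\big(1+(2x-1)R\big).\tag{10}$$

Then $P(1-P)=4p^2$ and $P'=8p/R$, so (4) holds and $W=W_0$. Apply Lemma 1 to each section or its negative. Then use (2), with Jensen's inequality for the last term. ∎

Continuing the numbering of [2], we call the left side of (9) LB3.

### 3.2 Upper bound on $S_i^{tot}$

Put $L(g)=\int_0^1W_0g^2$. For $\eta=(2+3x)/7$ we have

$$p\eta'+\eta(1-\eta)=\tfrac{10}{49}(1+3p)\ge\tfrac{10}{49}U.\tag{11}$$

Lemma 2, applied with this $\eta$ and with $\eta=1/2$, gives

$$V(|g|)\le4.9\,L(g),\qquad V(|g|)\le4\int UW_0g^2.\tag{12}$$

The constant in (1) is

$$\kappa=\sup\big\{V(g)/L(g):\ g\ge0\text{ nondecreasing on }(0,1),\ 0<L(g)<\infty\big\}.\tag{13}$$

The remaining results depend on the structure of the maximizer.

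**Lemma 3.** *The supremum in (13) is attained by a continuous function $g$ that equals $1$ on an interval $(0,t]$, where $0.59<t<1$, and has the following properties. Put*

$$J_-=\int_0^xsg(s)\,ds,\qquad J_+=\int_x^1(1-s)g(s)\,ds,\qquad\phi=(1-x)J_-+xJ_+,$$

$$G=\int_x^1(\kappa W_0g-\phi),\qquad h=\frac{(1-x)J_-}{\phi},\qquad k=\frac{h(1-h)}p.$$

*(a) The function $G/p^2$ is bounded, nonincreasing, and zero on $[t,1)$. Moreover, $\kappa W_0+G'=\phi/g$.*

*(b) On $[t,1)$, $h$ increases from $h(t)=t/(\kappa\omega(t))>0.41$ to the larger root $\theta$ of $\theta(1-\theta)=1/\kappa$.*

*(c) On $(0,1)$ we have $0<h<1$, $h'+k=pg/\phi$ and $h'\le k$.*

*Proof.* **Step 1: existence.** We have $V(1)=1/12=4L(1)$. For $s$ near $1$, $\int_s^1(T-4W_0)>0$. Adding a small positive multiple of $\mathbf 1_{>s}$ to the constant $1$ therefore raises the ratio. With (12), this gives $4<\kappa\le4.9$.

We use the standard argument for attainment beyond a Hardy threshold (compare [12]). Take a maximizing sequence with $L(g_n)=1$. By monotonicity it is uniformly bounded on each $(0,1-\delta]$. A subsequence converges pointwise, and weakly in $L^2(W_0)$, to a nondecreasing $g\ge0$. By (12), $V$ is a bounded form on this space, so

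$$V(g_n)=V(g)+V(g_n-g)+o(1),\qquad L(g_n-g)=1-L(g)+o(1).$$

Now $g_n\to g$ in each $L^2(0,1-\delta)$, and $U(1)=1$. The second bound in (12) gives

$$\kappa\le V(g)+4(1-L(g))\le\kappa L(g)+4(1-L(g)).$$

As $\kappa>4$ and $L(g)\le1$, it follows that $L(g)=1$ and $V(g)=\kappa$.

**Step 2: optimality conditions.** The functions $J_\pm$ are finite and positive on $(0,1)$. We have $V(g,\tilde g)=\int\phi\tilde g$, $\phi'=J_+-J_-$ and $\phi''=-g$. Adding a small positive multiple of $\mathbf 1_{>x}$ to $g$ shows that $G\ge0$ on $[0,1]$. Also

$$0=\kappa L(g)-V(g)=g(0+)G(0)+\int G\,dg.$$

So $g$ is locally constant on $\{G>0\}$.

At an interior zero of $G$ we have $G'(x-)\le0\le G'(x+)$, where $G'(x\pm)=\phi-\kappa W_0g(x\pm)$. Since $g$ is nondecreasing, $g$ is continuous there and $\kappa W_0g=\phi$. This equality fails near $0$, where $\phi\sim J_+(0)x$ and $W_0g=O(x^2)$.

Since $\kappa>4$, $g$ is not constant. Hence $G$ has a first zero $t$ in $(0,1)$, and $g$ is a positive constant on $(0,t]$. Rescale this constant to $1$. We have $G(0)=G(t)=G'(t)=0$.

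**Step 3: the interval $(0,t]$.** Here $\phi=J_+(0)x-x^2/2$. Also $\int_0^xW_0=x^2/4-x^3/6-P/16$. Substitute $x=(1-r)/(1+r^2)$ with $0<r<1$. Then

$$R=1+2rx,\qquad P=x^2(1+r)^2,\qquad-\frac{dr}{dx}=\chi(r):=\frac{(1+r^2)^2}{1+2r-r^2}.$$

The function $q=G/x^2$ therefore satisfies

$$q'=\frac{\kappa\Xi-1}6,\qquad\Xi:=1-\tfrac34(1+r)\chi(r).$$

Since $q'(t)=0$, we have $\Xi=1/\kappa$ at $x=t$.

The inequality $\Xi\ge1/4$ is equivalent to $3r+2r^2+r^3+r^4\le1$, which holds for $r\le0.27$. Hence $r>0.27$ on $(0,t]$. The function

$$\frac{d\log\chi}{dr}=\frac{4r}{1+r^2}-\frac{2-2r}{1+2r-r^2}$$

is increasing and is positive at $0.27$. So $\chi$ and $(1+r)\chi$ are increasing and convex on $[0.27,1]$. Since $d\Xi/dx=\frac34\chi\cdot\frac d{dr}[(1+r)\chi]$, the function $\Xi$ is increasing and concave in $x$ on this range. We record three values.

| $r$ | $x$ | $1/\Xi$ | $\omega$ |
|---|---|---|---|
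| 0.340 | 0.5916… | 4.988… | 0.2868… |
| 0.320 | 0.6168… | 4.597… | 0.2830… |
| 0.315 | 0.6231… | 4.514… | 0.2819… |

The first row and $\kappa\le4.9$ give $t>0.59$.

Next, $(G/p^2)'=A/(1-x)^3$, where $A=(1-x)q'+2q$. We have $A(t)=0$. As $\Xi$ is increasing and concave,

$$A'(x)=\tfrac\kappa6\big[\Xi(x)+(1-x)\Xi'(x)-\Xi(t)\big]\ge0.$$

Thus $A\le0$, and $G/p^2$ is nonincreasing on $(0,t]$. It is bounded because $q'$ is bounded.

**Step 4: the interval $[t,1)$.** Monotonicity of $g$ gives $(\phi/p)'=J_+/(1-x)^2-J_-/x^2\ge0$. So $\phi/W_0=2\phi/(p\omega)$ increases strictly on $[t,1)$.

On a component $(c,c')\subset(t,1)$ of $\{G>0\}$ we would have $\kappa g\equiv\phi(c)/W_0(c)$. Then $G'>0$ there, contradicting $G(c')=0$. Hence $G=0$ and $\kappa W_0g=\phi$ on $[t,1)$. This completes (a).

Direct differentiation gives, on all of $(0,1)$,

$$p\phi'/\phi=1-x-h,\qquad h'+k=pg/\phi.\tag{14}$$

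On $[t,1)$ the second identity reads

$$ph'+h(1-h)=U/\kappa.\tag{15}$$

Since $U\ge1$ and $\int^1dx/p=\infty$, a solution exceeding $\theta$ would later exceed $1$. So $h\le\theta$.

At a zero of $h'$ we have $(ph')'=U'/\kappa<0$. Thus $h'$ changes sign at most once, from positive to negative, and $h$ has a limit at $1$. By (15) the limit is $\theta$ or $1-\theta$. In the second case $h<1/2$ near $1$, and (14) gives $\phi\ge c\sqrt p$ there for some $c>0$. Then $L(g)\ge\kappa^{-2}\int_t^1\phi^2/W_0=\infty$, which is false.

The limit is therefore $\theta$, and $h\le\theta$ forces $h$ to increase. Finally, $J_-(t)=t^2/2$ and $\phi(t)=\kappa W_0(t)$ give

$$h(t)=\frac t{\kappa\omega(t)}>\frac{0.59}{4.9\cdot0.293}>0.41.$$

This proves (b).

**Step 5: the inequality $h'\le k$.** On $[t,1)$, part (b) gives $2h(1-h)\ge2\min(0.2419,1/\kappa)\ge U/\kappa$. By (15), $h'\le k$ there. On $(0,t]$ we have

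$$\frac h{1-h}=\frac x{1-x}\cdot\frac1{2\int_0^1s\,g(1-s+sx)\,ds}.$$

The last factor is nonincreasing. Taking logarithmic derivatives gives $h'/(h(1-h))\le1/p$, as required. ∎

**Theorem 2.** *Every model satisfies $S_i^{tot}\le4.9\,\lambda_i/D$. Under condition (C),*

$$S_i^{tot}\le\kappa\lambda_i/D,\tag{16}$$

*and $4.5\le\kappa<4.6$.*

*Proof.* The first bound follows from (2) and (12). For (16), use (3), and apply (13) to $(u')_+$ and to the reflection of $(u')_-$.

To locate $\kappa$, we compare the solution $h$ of (15) with linear functions $\ell$. Write $s=1-x$.

Suppose that $\kappa<4.5$. The table gives $t>0.623$ and $\omega(t)<0.282$. For $\ell=2/3-0.47s$ we then have $h(t)>0.788t>\ell(t)$. By (8),

$$p\ell'+\ell(1-\ell)=\tfrac29+0.47s\big(\tfrac43-1.47s\big)\le\tfrac29(1+2.82p)<U/\kappa.$$

So $h>\ell$ on $[t,1)$ and $\theta\ge2/3$. This means $\kappa\ge4.5$, a contradiction.

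Suppose that $\kappa\ge4.6$. Now $t<0.617$ and $\omega(t)>0.283$. For $\ell=0.68-0.53s$ we have $h(t)<0.77t<\ell(t)$. For $s\le0.41$,

$$p\ell'+\ell(1-\ell)=0.2176+0.53s(1.36-1.53s)>\frac{1+3p}{4.6}\ge U/\kappa.$$

So $h<\ell$ on $[t,1)$ and $\theta\le0.68$. This means $\kappa\le1/0.2176<4.6$, again a contradiction. ∎

We call the right side of (16) UB3.

### 3.3 Optimality of the bounds

Other weights, or several measures used together, cannot reduce the factor $\kappa$.

**Theorem 3.** *Let $\kappa'<\kappa$. There are bounded models $f_1,f_2$ on $[0,1]^3$ that satisfy (C) in $x_1$, have bounded derivatives in $x_1$, and agree in each of*

$$D,\qquad\mathbb E\Big|\frac{\partial f}{\partial x_1}\Big|,\qquad\mathbb E\Big[\frac{\partial f}{\partial x_1}\,\Big|\,x_1\Big],\qquad\mathbb E\Big[\Big(\frac{\partial f}{\partial x_1}\Big)^2\,\Big|\,x_1\Big],$$

*while $S_1^{tot}(f_1)>\kappa'S_1^{tot}(f_2)$.*

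The two models thus share the measures $\mu_1,\nu_1,\varsigma_1,w_1^{(m)}$ of [2] and every weighted DGSM of [5, 6].

*Proof.* Take $g$ from Lemma 3. We will write $g^2$ as a positive mixture of the functions $v_s'^2$ from (6). This requires

$$Z:=\int_t^1\frac{(1-P)^2}{2P-1}\,(g^2)'\,dx<1.$$

On $[t,1)$ we have $1-x<0.41<h$, so $\phi'\le0$ by (14). As $g=U\phi/(\kappa p^2)$ and $U$ decreases,

$$(g^2)'\le\frac{4(2x-1)g^2}p,\qquad p^2g\le\frac{p(t)^2\phi}{\phi(t)}.$$

By (10), $2P-1\ge2x-1$ and $1-P=4p^2/P\le4p^2/x$. By (14), $(\phi^2/x^2)'=-2h\phi^2/(x^2p)$. Therefore

$$Z\le\frac{64p(t)^4}{\phi(t)^2}\int_t^1\frac{\phi^2}{x^2p}\,dx\le\frac{64p(t)^4}{0.82\,t^2}\le\frac{4(1-t)^2}{0.82}<0.82.$$

Now replace $g$ by $\min(g,n)$, with $n$ so large that $V(g)>\max(\kappa',1)L(g)$. This does not increase $Z$. For the new $g$ and $Z$, define the finite positive measure

$$\tau(ds)=4(1-Z)\,\delta_{1/2}(ds)+\mathbf 1_{s>t}\frac{(g^2)'(s)}{2P(s)-1}\,ds.$$

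Since $v_s'^2=(1-P(s))^2+(2P(s)-1)\mathbf 1_{>s}$, we have $\int v_s'^2\,\tau(ds)=g^2$. By (6), $\int\operatorname{Var}v_s\,\tau(ds)=L(g)$.

Let $s(\cdot)$ be the quantile function of $\tau/|\tau|$, and let $u$ be the centred primitive of $g$. Choose bounded functions $a_1,a_2$ with mean $0$ and variance $1$, and set

$$f_1=a_1(x_2)\,u(x_1),\qquad f_2=a_2(x_2)\Big[|\tau|^{1/2}v_{s(x_3)}(x_1)+\sqrt{V(g)-L(g)}\Big].$$

Both models have variance $V(g)$. Given $x_1$, both derivatives have mean $0$ and second moment $g(x_1)^2$. The norms $\|a_j\|_1$ can take any values in $(0,1]$, so the mean absolute derivatives can also be made equal. The values of $D_1^{tot}$ are $V(g)$ and $L(g)$. ∎

### 3.4 Computational costs

The measures $\lambda_i$ and $\xi_i$ use the same derivative samples as $\nu_i$, with bounded weights. Unlike LB1 and LB2, they need no values of $f$ on the faces of the cube. In the cost model of [2], a gradient in adjoint mode costs at most six function evaluations. With $N$ sample points, LB3 and UB3 for all inputs then cost $6N$ evaluations, compared with $N(2d+6)$ for the lower bounds of [2].

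## 4 DGSM for random variables

We return to a general density as in Section 2. Let $x_0$ maximize $\Pi$, and put

$$B=4\Pi(x_0),\qquad P(x)=\frac12\Big(1+\operatorname{sgn}(x-x_0)\sqrt{1-4\Pi(x)/B}\Big),\qquad W=T-BP'.$$

Define

$$\lambda_i=\mathbb E_{\mathbf z}\int_IW\Big(\frac{\partial f}{\partial x_i}\Big)^2dx_i,\qquad\xi_i=\mathbb E_{\mathbf z}\int_IP'\frac{\partial f}{\partial x_i}\,dx_i.$$

These are DGSM with weights $W/\rho$ and $P'/\rho$. For the uniform law they are the measures of Section 3.

We compare a general law with the uniform one through the function $y=\bar FM_-/T$. It takes values in $(0,1)$ and equals $x$ in the uniform case. Direct calculation gives

$$\Pi=\frac{T^2}{F\bar F}\,p(y),\qquad\Pi'=T(1-2y).\tag{17}$$

### 4.1 Lower bound on $S_i^{tot}$

**Theorem 4.** *The weight $W$ is nonnegative. Under condition (C),*

$$\frac{\lambda_i+B\xi_i^2}{D}\le S_i^{tot}.$$

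*If every section is a constant plus a multiple of some $v_s$, then $\lambda_i/D=S_i^{tot}$.*

*Proof.* By Lemma 1 and (6), it suffices to verify (4). The identity in (4) and the limits of $P$ are immediate.

The functions $M_\pm$ are convex, so

$$M_-(x+s)\ge M_-(x)+sF(x),\qquad M_+(x+s)\ge M_+(x)-s\bar F(x).$$

For $s=\frac12(M_+/\bar F-M_-/F)$, the right sides equal $T/(2\bar F)$ and $T/(2F)$. Multiplying gives $B\ge T^2/(F\bar F)$. By (17), $P(1-P)\le y(1-y)$, that is, $|1-2y|\le|1-2P|$.

On the open set where $P\ne1/2$,

$$BP'=T\,\frac{1-2y}{1-2P},\tag{18}$$

so $B|P'|\le T$ there. Since $P$ is continuous and equals $1/2$ elsewhere, $B|P(b)-P(a)|\le\int_a^bT$ for all $a<b$. Thus $P$ is absolutely continuous and (4) holds. ∎

### 4.2 Upper bound on $S_i^{tot}$

Assume now that $\rho^{-2/3}$ is convex on $I$. This holds for every log-concave density. It also holds for Student and Pareto laws of finite variance, for lognormal laws with log-variance at most $8/3$, and for truncations of all these to intervals.

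Put $\alpha=F\bar F/T$ and $\beta=\rho\,p(y)/(F\bar F)$. Differentiating $y$ and using (17), we find

$$y'=\alpha-\beta,\qquad\alpha\Pi=Tp(y).\tag{19}$$

**Lemma 4.** *We have $\varepsilon:=\beta-\alpha/2\ge0$, and almost everywhere*

$$W\ge2T\,\frac{W_0(y)}{p(y)}.\tag{20}$$

*Proof.* Fix $x$. A supporting line of $\rho^{-2/3}$ gives a constant $c$ such that $\rho(x+s)\le\rho(x)(1+cs)^{-3/2}$ whenever $1+cs>0$. For $s\ge0$ let $m(s)=(F(x+s)-F(x))/\rho(x)$. Integrating the bound on $\rho$ gives $cm(s)<2$ and

$$s\ge\frac{(1-cm(s)/2)^{-2}-1}{c}.$$

For $c=0$ the right side means $m(s)$. If $1+cs\le0$, both inequalities are automatic.

Integrate against $dm$, whose total mass is $\bar m=\bar F/\rho$. We get $M_+/\rho\ge\bar m^2/(2-c\bar m)$, where $c\bar m<2$ because $M_+$ is finite. This and the reflected argument give

$$\frac{\bar F}{M_+}\le\frac{2\rho}{\bar F}-c,\qquad\frac F{M_-}\le\frac{2\rho}F+c.$$

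Their sum is $T/\Pi\le2\rho/(F\bar F)$. By (19), this says $\alpha\le2\beta$.

Next, (17) and (19) give

$$\Big(\log\frac{\Pi}{p(y)^2}\Big)'=\frac{2\varepsilon(1-2y)}{p(y)},$$

which is a nonnegative multiple of $\Pi'$. From any $x$, move in the direction in which $\Pi$ increases, up to the first critical point $\tilde x$. Such a point exists because $\Pi\to0$ at both ends. There $y=1/2$, so

$$\frac{\Pi(x)}{p(y(x))^2}\le16\,\Pi(\tilde x)\le4B.$$

Hence $(1-2P)^2\ge1-16p(y)^2=(1-2y)^2R(y)^2$. By (18), $BP'\le T/R(y)$ where $P\ne1/2$. Elsewhere $P'=0$ almost everywhere. Thus $W\ge T\omega(y)$, which is (20). ∎

**Theorem 5.** *Let $\rho^{-2/3}$ be convex. Every model satisfies $S_i^{tot}\le4.9\,\lambda_i/D$. Under condition (C), the bounds (1) hold with the constant $\kappa$ of (13).*

*Proof.* Let $h:(0,1)\to(0,1)$ be any $C^1$ function such that, with $k=h(1-h)/p$, we have $h'\le k$ and $h'+k>0$. By (19) and Lemma 4,

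$$\mathcal R(h\circ y)=\tfrac\alpha2(h'+k)(y)+\varepsilon\,(k-h')(y)\ge\tfrac\alpha2(h'+k)(y).$$

Lemma 2 then gives, for all $\psi\ge0$ on $I$,

$$V(\psi)\le\int\frac{2T}{(h'+k)(y)}\,\psi^2.\tag{21}$$

The function $h=(2+3x)/7$ has $k\ge1>h'$. With this choice, (11), (20) and (21) prove the first bound.

For the sharp bound, take $h$ and $G$ from Lemma 3. Put $Q=G/p^2$ and $\Lambda=4\Pi\,Q(y)$. The function $\Lambda$ is nonnegative and bounded, and it tends to zero at both ends of $I$. Since $Q'\le0$, (17) and (19) give

$$\Lambda'=4T(1-2y)Q(y)+4\Pi\,Q'(y)\big(\tfrac\alpha2-\varepsilon\big)\ge\frac{2T}{p(y)}G'(y).$$

By (20) and Lemma 3(a, c),

$$\kappa W+\Lambda'\ge\frac{2T}{p(y)}(\kappa W_0+G')(y)=\frac{2T}{(h'+k)(y)}.$$

In particular $\Lambda'\ge-\kappa W$, so $\Lambda'$ is integrable.

If $\psi\ge0$ is bounded and nondecreasing, then $\int\Lambda'\psi^2=-\int\Lambda\,d(\psi^2)\le0$. So (21) gives $V(\psi)\le\kappa\int W\psi^2$. Monotone convergence removes boundedness. The reflection $x\mapsto-x$ gives the same inequality for nonincreasing $\psi\ge0$.

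The upper bound in (1) now follows from (2) and (3). The lower bound is Theorem 4. ∎

## 5 Test cases

In Examples 1–3 the inputs are uniform on $(0,1)$.

**Example 1.** For $f=a(\mathbf z)x_i+b(\mathbf z)$,

$$D_i^{tot}=\tfrac1{12}\mathbb Ea^2,\qquad D\cdot\mathrm{LB3}=\tfrac1{48}\mathbb Ea^2+\tfrac1{16}(\mathbb Ea)^2.$$

So LB3 is exact when $a$ is constant and is always at least $S_i^{tot}/4$. The best lower bound in [2] is about $0.0401(\mathbb Ea)^2/D$, which vanishes when $\mathbb Ea=0$.

**Example 2.** Consider the g-function

$$f=\prod_{j=1}^d\frac{|4x_j-2|+a_j}{1+a_j},\qquad a_j\ge0.$$

Each section is a constant plus a multiple of $v_{1/2}$. Hence $\mathrm{LB3}=S_i^{tot}$ for all $d$, $i$ and $a_j$.

For $\mathbf a=(0,1,4.5,9,99,99,99,99)$ and $i=1$ this value is $0.787$, while the lower bound reported in [2] is $0.166$. If all $a_j=0$, a projection on main effects and pairwise interactions recovers at most the fraction $\frac{d+2}3(3/4)^{d-1}$ of $S_i^{tot}$. For $d=20$ this is about 3%.

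**Example 3.** For the threshold model $f=a(\mathbf z)(x_i-1+s)_+$ with $0<s<1$, we have $D_i^{tot}=(s^3/3-s^4/4)\,\mathbb Ea^2$. As $s\to0$,

$$\frac{\mathrm{UB1}}{S_i^{tot}}\sim\frac3{\pi^2s^2},\qquad\frac{\mathrm{UB2}}{S_i^{tot}}\sim\frac3{4s},\qquad\frac{\mathrm{LB3}}{S_i^{tot}}\to1,\qquad\frac{\mathrm{UB3}}{S_i^{tot}}\to\kappa.$$

The earlier upper bounds thus lose an unbounded factor even for convex models.

**Example 4.** For a standard normal input, $\Pi$ is even and log-concave, so $x_0=0$ and $B=2/\pi$. For $f=a(\mathbf z)|x_i|$, Theorem 4 gives $\lambda_i=D_i^{tot}=(1-2/\pi)\,\mathbb Ea^2$. The lower bound for normal inputs in [2] is zero for this model.

## 6 Conclusions

For models that are convex or concave in an input, one weighted mean of the squared derivative determines the total Sobol' index within a factor $\kappa<4.6$. This factor serves for every dimension, every interaction structure and every density of finite variance with $\rho^{-2/3}$ convex. In particular, $\lambda_i>4.6\,\lambda_j$ certifies that $S_i^{tot}>S_j^{tot}$ for two such inputs. Without convexity of the model, the upper bound remains valid with the constant $4.9$.

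For uniform inputs, no method based on weighted first and second moments of the derivative, with weights depending on $x_i$, can improve $\kappa$. For a particular non-uniform law the best factor may be smaller, and we have not determined it. All bounds concern exact values of the measures, so Monte Carlo error must be controlled separately.
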